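# On the I/O Complexity of Periodic Affine Programs: Four Classes of Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

General methods for bounding the I/O cost of loop programs exploit array accesses that are disjoint or differ by constant offsets. We study programs whose accesses overlap through arbitrary affine maps. Our programs have one sequential loop around any number of parallel array statements, with subscripts taken modulo a prime $N$. Every value is computed once, and $N\to\infty$ for each fast memory size $M$.

We attach groups of affine maps to such a program. We prove that the number of operations per I/O stays bounded as $M$ grows exactly when one of these groups contains a free subgroup of rank two. Otherwise it is $\Omega(\log M)$.

If every subscript loses at most one dimension, we obtain a classification. The optimal number of operations per I/O is

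$$\Theta(1),\qquad (\log M)^{\Theta(1)},\qquad e^{\Theta(\sqrt{\log M})},\qquad\text{or at least } M^{\Omega(1)}.$$

All four classes occur, and the class is decidable from the program text. The same bounds hold for the total communication volume of a parallel machine with a suitable number of processors.

## 1 Introduction

The benefit that a computation draws from a fast memory of size $M$ is measured by its *computational intensity*, the number of operations per transferred word. Hong and Kung [14] found that it is $\Theta(\sqrt M)$ for matrix multiplication and $\Theta(\log M)$ for the FFT. For a matrix-vector product it is constant.

A long line of work aims to derive such rates directly from source code [8, 13, 16, 17, 20]. Kwasniewski et al. [16] do this for programs with disjoint array accesses, and apply their method to LU and Cholesky factorizations. Their analysis leaves two difficulties. Several accesses may reach the same value, and reuse between statements is only bounded one pair of statements at a time. Overlap matters even for Cholesky factorization, where exploiting it beats the bound of [16] by a factor of $\sqrt2$ [5]. Subsequent work handles overlaps given by constant offsets [17].

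General affine overlap can change the rate itself. Consider the following statement, repeated for $t=1,\dots,N$ with subscripts modulo $N$:

$$A[i,j]\leftarrow f\big(A[i,2j],\;C[i+j,t]\big).\tag{1}$$

With $j$ in place of $2j$, its intensity is polynomial in $M$. We show that the intensity of (1) is $e^{\Theta(\sqrt{\log M})}$. This raises two questions. Which rates of data reuse can a loop program have? Can the rate be read from its subscripts?

We address both questions for *periodic affine programs* (Section 2.2). Composing invertible accesses around the cycles of the statement graph produces a group. The non-invertible accesses produce directions, on which this group acts. The growth of the group and the orbits of the directions determine the class of the program.

Our contributions are:

- An algebraic criterion for a periodic affine program to have bounded intensity, and a proof that all other such programs have intensity $\Omega(\log M)$.
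- Bounds that are tight up to constant factors whenever one of the groups has exponential growth, and for connected recurrences with invertible subscripts and at least quadratic growth.
- A decidable classification into four classes when subscripts lose at most one dimension. It rests on new incidence bounds and on schedules that respect all dependencies.
- Extensions to parallel machines and, for strongly connected recurrences, of the group-based lower bounds to recomputation.

## 2 Background

### 2.1 Machine Model

We use the red-blue pebble game [14]. The machine has a fast memory of $M$ words and an unlimited slow memory. An operation needs its operands in fast memory and leaves its result there. Inputs start in slow memory, and outputs must end there. The cost is the number of loads and stores. Except in Section 7.2, every operation is executed exactly once, as in [13, 20]. The parallel machine is treated in Section 7.1.

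### 2.2 Input Programs

Fix $n\ge1$ and put $d=n+1$. Let $N$ be a prime and $\mathbb F=\mathbb Z/N\mathbb Z$. A *periodic affine program* with $w$ statements has the form

$$\begin{aligned}&\textbf{for } t=1,\dots,N,\quad\textbf{for } s=1,\dots,w,\quad\textbf{for all } x\in\mathbb F^n:\\&\qquad A_s[t,x]\leftarrow f_s\big(\dots,\;A_{s'}[t-\delta,\;Lx+ta+b],\;\dots\big).\end{aligned}$$

Each statement has finitely many reads. Each read has its own array $s'$, integer matrix $L$, integer vectors $a,b$, and integer delay $\delta\ge0$. We require $\delta\ge1$ if $s'\ge s$. The functions $f_s$ are uninterpreted.

The values $A_s[t,x]$ are the *vertices* of the computation. Those with $t\le0$ are inputs, and those with $t=N$ are outputs. All $wN^d$ non-input vertices must be computed. A constant array is represented by the statement $C[t,x]\leftarrow C[t-1,x]$. In examples we omit these statements and the version subscript, and all delays are 1.

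A read is a **link** if $L$ is nonsingular. Otherwise it is a **broadcast**, with kernel $\ker L\subseteq\mathbb Q^n$.

A program is **simple** if every broadcast kernel contains a one-dimensional broadcast kernel of the same statement. This holds whenever all matrices $L$ have rank at least $n-1$. It also holds for the elimination step $A[i,j]\leftarrow f(A[i,j],A[i,t],A[t,j],A[t,t])$.

Let $Q(N,M)$ be the minimum I/O cost. The **intensity** $\rho(M)$ is a limit point of $N^d/Q(N,M)$ as $N\to\infty$ through primes. It may be infinite. All our bounds hold for every limit point.

Throughout, $M$ is sufficiently large, and $N$ is sufficiently large in terms of $M$. Implied constants depend only on the program, unless a subscript indicates otherwise.

### 2.3 Growth and Isoperimetry of Groups

Let $G$ be a group of invertible rational matrices with a finite symmetric generating set $S$. Let $B_k$ be the set of products of at most $k$ generators. For a finite subset $E$ of a set on which $G$ acts, put

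$$\partial E=\sum_{\gamma\in S}|\gamma E\setminus E|.$$

A group has a property *virtually* if a subgroup of finite index has it. We use the following published facts.

- **(F1)** $G$ is virtually solvable if and only if it has no free subgroup of rank two [23]. If it has one, it is non-amenable, so $\partial E=\Omega(|E|)$ for finite $E\subseteq G$.
- **(F2)** If $G$ is virtually solvable but not virtually nilpotent, then $|B_k|=e^{\Omega(k)}$ [19].
- **(F3)** If $G$ is virtually nilpotent, then $|B_k|=\Theta(k^D)$ for an integer $D$, its *growth degree* [4].
- **(F4)** If $E\subseteq G$ and $|B_k|\ge2|E|$, then $\partial E\ge|E|/(2k)$ [10].
- **(F5)** If $G$ is virtually solvable, a subgroup of finite index is triangular in some basis over a number field (Lie–Kolchin). A group of rational unipotent matrices is unitriangular in some rational basis (Kolchin). A connected nilpotent complex linear algebraic group is the product of a central torus and a unipotent group. See [6].
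- **(F6)** Virtual solvability and virtual nilpotency of $G$ are decidable from $S$ [12].

## 3 Data Reuse Across Multiple Statements

### 3.1 The Access Group

The *link graph* has the statements as nodes. It has an edge $e:s\to s'$ for each link by which statement $s$ reads $A_{s'}$. This edge carries the invertible map

$$\Phi_e(t,x)=(t-\delta,\;Lx+ta+b).$$

A *component* is a connected component of this graph, with orientations ignored.

Fix a component, a spanning tree and a root. Define affine maps $\Psi_s$ by $\Psi_{\rm root}=\mathrm{id}$ and by $\Psi_{s'}=\Phi_e\Psi_s$ for every tree edge $e:s\to s'$. For every edge $e:s\to s'$ put

$$g_e=\Psi_{s'}^{-1}\Phi_e\Psi_s.$$

The **access group** $G$ of the component is generated by $S=\{g_e^{\pm1}\}$. Each $\gamma\in G$ has the form

$$\gamma(t,x)=(t+\tau(\gamma),\;\bar\gamma x+ta+b),$$

with $\tau(\gamma)\in\mathbb Z$ and rational $\bar\gamma,a,b$. Thus $G\subseteq GL_{d+1}(\mathbb Q)$. Only finitely many primes occur in denominators, so $G$ acts on $\mathcal X=\mathbb Z\times\mathbb F^n$ for large $N$.

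The *position* of the vertex $A_s[t,x]$ is $\Psi_s^{-1}(t,x)\in\mathcal X$. Through the link $e$, a vertex at position $z$ reads a vertex at position $g_ez$. For tree edges, $g_e$ is the identity.

From now on, broadcast kernels are written in position coordinates. Two vertices of a statement share the operand of a broadcast exactly when they have the same time and their positions differ by an element of its kernel modulo $N$.

A point $z\in\mathcal X$ is *$R$-free* if no element of $B_R\setminus\{1\}$ fixes it. A fixed point satisfies a nontrivial affine equation. Hence only $O_R(N^n)$ of the computed vertices have positions that are not $R$-free.

### 3.2 Broadcast Directions

For each one-dimensional broadcast kernel of the component, choose an integer vector $v$ spanning it. We call $v$ a **direction**.

Choose an odd prime $p_0$ that divides no denominator of the matrices $\bar\gamma$. Let $\Gamma$ consist of those $\bar\gamma$ that are congruent to the identity modulo $p_0$. It has finite index in the group of all $\bar\gamma$, so it is finitely generated. Put $U_v=\operatorname{span}_{\mathbb Q}(\Gamma v)$. The direction $v$ is

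- **tame** if every element of $\Gamma$ has only one eigenvalue on $U_v$;
- **planar** if it is not tame and $\dim U_v=2$;
- **wild** if it is not tame and $\dim U_v\ge3$.

Call a number *non-torsion* if it is algebraic, nonzero, and not a root of unity.

**Lemma 1.** *Let $G$ be virtually nilpotent and let $v$ be a direction.*

1. *If $v$ is tame, each $h\in\Gamma$ acts on $U_v$ as a rational scalar times $\nu(h)$, where $\nu$ is a homomorphism onto a group of unipotent matrices.*
2. *If $v$ is planar, there are independent vectors $v_1,v_2\in\mathbb C^n$ and a homomorphism $\theta:\Gamma\to\mathbb C^*$ such that $hv$ is parallel to $v_1+\theta(h)v_2$ for all $h\in\Gamma$.*
3. *If $v$ is not tame, there are $h\in\Gamma$, a non-torsion $\alpha$, and linear forms $\ell_1,\ell_2$ with algebraic coefficients such that $u_t=h^tv$ satisfies*
$$\ell_1(u_t)\ne0,\qquad \ell_2(u_t)=\alpha^t\ell_1(u_t).\tag{2}$$
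*If $v$ is wild, we can also arrange, for a third such form, that*
$$\ell_3(u_t)=\beta_t\,\ell_1(u_t),\tag{3}$$
*where either $\beta_t=t$, or $\beta_t=\beta^t$ with $\beta$ and $\beta/\alpha$ non-torsion.*

*Proof.* The eigenvalues $\lambda$ of an element $h\in\Gamma$ satisfy $|\lambda-1|\le1/p_0$ in the $p_0$-adic absolute value. Since $p_0$ is odd, such numbers form a torsion-free group. The Zariski closure of $\langle h\rangle$ is therefore connected. It follows that the Zariski closure $H$ of $\Gamma$ is connected. A nilpotent subgroup of finite index in $\Gamma$ is then dense in $H$, so $H$ is nilpotent.

By (F5), $\mathbb C^n=\bigoplus_\chi V_\chi$. Here the $\chi$ are distinct characters of $H$, and $h$ acts on $V_\chi$ as $\chi(h)$ times a unipotent map. Write $v=\sum v_\chi$. The space $U_v\otimes\mathbb C$ is $H$-invariant, so it contains every $v_\chi$.

Thus $v$ is tame exactly when only one $v_\chi$ is nonzero. In that case $\chi(h)$ is the trace on $U_v$ divided by $\dim U_v$, which proves part 1. If $v$ is planar, exactly two $v_\chi$ are nonzero and both are common eigenvectors. This proves part 2.

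For part 3, the ratios $\chi(h)/\chi'(h)$ with $h\in\Gamma$ have degree at most $n^2$. If one is a root of unity, its order divides a fixed integer $j$. For $\chi\ne\chi'$, the equation $(\chi/\chi')^j=1$ defines a proper closed subset of $H$. So does the equation $hv_\chi=\chi(h)v_\chi$, whenever $v_\chi$ is not a common eigenvector. Since $H$ is irreducible, some $h\in\Gamma$ avoids all these subsets.

As $\ell$ ranges over linear forms, $t\mapsto\ell(h^tv)$ ranges over all solutions of the recurrence given by the minimal polynomial of $h$ on $v$. If $v$ is not tame, this polynomial has at least two distinct roots. If $v$ is wild, either three $v_\chi$ are nonzero or one of them is not a common eigenvector. The polynomial then has three distinct roots or a multiple root. We obtain the sequences $\lambda_1^t$ and $\lambda_2^t$, and in the wild case also $\lambda_3^t$ or $t\lambda_1^t$. ∎

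### 3.3 The Classification

**Theorem 1.** *Consider any periodic affine program.*

1. *If some access group is not virtually solvable, then $\rho(M)=\Theta(1)$.*
2. *If all access groups are virtually solvable, then $\rho(M)=\Omega(\log M)$. If, in addition, one of them is not virtually nilpotent, then $\rho(M)=\Theta(\log M)$.*
3. *Suppose that there are no broadcasts and that the link graph is connected and has a directed cycle. If $G$ is virtually nilpotent of growth degree $D\ge2$, then $\rho(M)=\Theta(M^{1/(D-1)})$.*

**Theorem 2.** *Assign each component of a simple periodic affine program a class by the table below. The lowest class that occurs is computable, and it determines the intensity of the program as shown. All four classes occur.*

| Class | Condition on the component | Intensity $\rho(M)$ |
|---|---|---|
| I | $G$ is not virtually solvable | $\Theta(1)$ |
| II | $G$ is virtually solvable, and either $G$ is not virtually nilpotent or some direction is wild | $\Omega(\log M)$ and $O(\log^4M)$ |
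| III | $G$ is virtually nilpotent, no direction is wild, and some direction is planar | $e^{\Theta(\sqrt{\log M})}$ |
| IV | $G$ is virtually nilpotent and all directions are tame | at least $M^{\Omega(1)}$ |

**Intuition.** *An efficient tile is almost invariant under $G$ and has many points on each broadcast line that it meets. It must then have many points on lines in all the transported directions $\bar\gamma v$. The four classes describe how large such a tile has to be.*

**Examples.** Each row lists the reads of one statement that updates $A$.

| Reads | Reason | $\rho(M)$ |
|---|---|---|
| $A[i,j],\ A[i+2j,j],\ A[i,2i+j]$ | free subgroup | $\Theta(1)$ |
| $A[2i],\ A[2i+1]$ | solvable, exponential growth | $\Theta(\log M)$ |
| $A[i,2j,4l],\ C[j-i,l-i,t]$ | wild direction | $\Omega(\log^{1.58}M)$, $O(\log^4M)$ |
| $A[i,2j],\ C[i+j,t]$ | planar direction | $e^{\Theta(\sqrt{\log M})}$ |
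| $A[i,j],\ A[i+1,j],\ A[i,i+j]$ | $\mathbb Z\times$ Heisenberg group, $D=5$ | $\Theta(M^{1/4})$ |
| $A[i,j],\ A[i+1,j],\ A[i,j+1]$ | $\mathbb Z^3$ | $\Theta(M^{1/2})$ |

The exponent $1.58$ in the third row is proved in Section 6.2.

## 4 General Sequential I/O Lower Bounds

Fix a component. For finite $E\subseteq\mathcal X$, let $|E/v|$ be the number of lines $\{t\}\times(x+\mathbb Fv)$ that meet $E$. We use the same notation for lines in $\mathbb Q^n$. Define the *surface* of $E$ by

$$\sigma(E)=\partial E+\sum_{\text{directions }v}|E/v|.$$

### 4.1 From Surfaces to I/O

**Lemma 2.** *There is a constant $c$ with the following property. Let $m$ be an integer depending on $M$. Suppose that, for all large $N$, every set $E$ of $2wm$-free points with $m\le|E|\le wm$ has $\sigma(E)\ge cM$. Then $\rho(M)=O(m/M)$.*

*Proof.* Cut a schedule into segments that each compute $wm$ vertices of the component. Discard the last, incomplete segment. Also discard every segment that computes one of the following:

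- a vertex of the component whose position is not $2wm$-free;
- an operand of any broadcast;
- a vertex whose time is within the maximum delay of $N$.

There are $O_m(N^n)$ such vertices, so $O_m(N^n)$ segments are discarded.

Take a remaining segment with $q$ transfers. Let $E_s$ be the set of positions that it computes for statement $s$ of the component, and let $E=\bigcup_sE_s$. Then $m\le|E|\le wm$.

At most $M+q$ values are used in the segment without being computed in it. At most $M+q$ values are computed in it and used outside it. Therefore every link $e:s\to s'$ satisfies

$$|g_eE_s\,\triangle\,E_{s'}|\le2(M+q),$$

and every direction $v$ of statement $s$ satisfies $|E_s/v|\le M+q$.

The tree edges now give $|E\setminus E_s|=O(M+q)$ for all $s$. Hence $\sigma(E)\le c'(M+q)$ for a constant $c'$. With $c=2c'$ we get $q\ge M$. Summing over the segments gives $Q\ge M\big(N^d/(wm)-O_m(N^n)\big)$. ∎

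### 4.2 Bounds from the Access Group

Join $z$ to $\gamma z$ for each $\gamma\in S$. This makes $\mathcal X$ a graph, and $\partial E$ is additive over the connected parts of $E$.

**Lemma 3.** *Let $G$ be infinite and $E\subseteq\mathcal X$ finite. Suppose that each connected part $E'$ of $E$ contains a $2|E'|$-free point, and that $\partial E=O(M)$. Then:*

- *$|E|=O(M)$ if $G$ is not virtually solvable;*
- *$|E|=O(M\log M)$ if $G$ is virtually solvable but not virtually nilpotent;*
- *$|E|=O(M^{D/(D-1)})$ if $G$ is virtually nilpotent of growth degree $D\ge2$.*

*Proof.* A part of size $j$ with a $2j$-free point $z$ lies in $B_{j-1}z$. The map $\gamma\mapsto\gamma z$ is injective on $B_j$. So the part lifts to a subset of $G$ with the same size and boundary. Move the lifts far apart by right multiplication. Their union is a subset of $G$ of size $|E|$ and boundary $\partial E$. Now apply (F1)–(F4). ∎

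### 4.3 Bounds from Broadcast Directions

The access group of (1) is $\mathbb Z$, so Lemma 3 says nothing about it. The obstruction is the following incidence bound.

**Lemma 4.** *Let $u_1,u_2,\dots\in\mathbb Q^n$ satisfy (2). Let $E\subseteq\mathbb Q^n$ have $m\ge2$ points, and let $k\ge2$.*

1. *If $|E/u_t|\le m/k$ for all $t\le k$, then $k\le e^{O(\sqrt{\log m})}$.*
2. *If (3) also holds and $|E/u_t|\le m/2$ for all $t\le k$, then $k=O(\log^4m)$.*

**Intuition.** *Seen from one point, the mass of $E$ grows noticeably at only a few scales of each coordinate. A line of slope $\alpha^t$ ties a scale of one coordinate to a scale of another, and this pair of scales determines $t$ up to a few choices.*

*Proof.* By Kronecker's theorem, a number field containing all the coefficients has an absolute value with $|\alpha|\ne1$. Normalize it to extend the usual or a $p$-adic absolute value of $\mathbb Q$. The completion is a local field. Hence any set of diameter $\Delta$ in it splits into $O(1)$ sets of diameter at most $\Delta/4$.

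A *scale* is an integer power of 2. Let $\ell$ be a form, or a pair of forms with the maximum norm. For $p\in E$ put

$$\mu_\ell(p,r)=\#\{q\in E:|\ell(q-p)|\le r\}.$$

This count is nondecreasing in $r$ and lies between $1$ and $m$. Telescoping its logarithm shows that, for $\Lambda\ge2$ and $K>1$,

$$\#\{\text{scales } r:\ \mu_\ell(p,\Lambda r)\ge K\mu_\ell(p,r/\Lambda)\}=O\!\left(\frac{\log\Lambda\,\log m}{\log K}\right).\tag{4}$$

Put $R_i(p,r)=\mu_{\ell_i}(p,8r)/\mu_{\ell_i}(p,r/8)$. Suppose that $r\le|\ell_i(p-q)|<4r$. Then the balls of radius $r/8$ around $p$ and $q$ are disjoint, and both lie within $8r$ of either point. Hence

$$\frac1{R_i(p,r)}+\frac1{R_i(q,r)}\le1.\tag{5}$$

Now let $p\ne q$ with $p-q$ parallel to $u_t$. The *first scale* of this pair is the scale $r$ with $r\le|\ell_1(p-q)|<2r$. Its *second scale* is $r_t=2^{\lfloor t\log_2|\alpha|\rfloor}r$. Inequality (5) applies to $\ell_1$ at $r$ and to $\ell_2$ at $r_t$. Given $r$ and $r_t$, there are $O(1)$ possible values of $t$.

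**Part 1.** Put $\eta=e^{-\sqrt{\log m}}$. Call $p$ *$t$-special* if, for some scale $r$, both $R_1(p,r)$ and $R_2(p,r_t)$ are at least $1+\eta$. By (4), each point is special for $O(\eta^{-2}\log^2m)$ values of $t$.

So either $k=O(\eta^{-2}\log^2m)$, and we are done, or some $t\le k$ has at most $m/2$ special points. In the latter case, some line parallel to $u_t$ contains a set $Y$ of at least $k/2$ points that are not $t$-special.

Let $p,q\in Y$ have first scale $r$. One of $R_1(p,r)$ and $R_2(p,r_t)$ is below $1+\eta$. By (5), the corresponding ratio at $q$ exceeds $1/\eta$. By (4), the pairs of $Y$ containing a given $q$ therefore have at most $J=O(\sqrt{\log m})$ different first scales.

We claim that this forces $|Y|\le c^J$ for a constant $c$. The form $\ell_1$ is injective on $Y$. If $\ell_1(Y)$ has diameter $\Delta>0$, every point has a partner at distance at least $\Delta/2$. Split $Y$ into $c$ sets of diameter at most $\Delta/4$. Within its own set, each point has at most $J-1$ first scales. The claim follows by induction, and $k\le2c^J$.

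**Part 2.** For each $t\le k$ choose at least $m/4$ disjoint pairs parallel to $u_t$. We will charge every pair to one of its points. Some point is then charged for at least $k/4$ values of $t$.

Call $p$ *active* for $\ell_i$ at $r$ if $R_i(p,r)\ge2$. By (4), a point is active at $O(\log m)$ scales. By (5), for each form, one point of each pair is active at the pair's scale for that form.

Suppose first that $\beta_t=\beta^t$ and that $1,|\alpha|,|\beta|$ are distinct. Define the third scale of a pair like the second, using $\beta$. One of the two points is active for two of the three forms, and we charge it. The two scales leave $O(1)$ choices for $t$, so $k=O(\log^2m)$.

In the remaining cases, exchange $\ell_1$ and $\ell_2$ if $|\beta|=|\alpha|$. Then either $\beta_t=t$, or $\beta_t=\beta^t$ with $\beta$ non-torsion and $|\beta|=1$. We have $|\beta_t|\le k$. Moreover,

$$|\beta_t-\beta_{t'}|\ge e^{-c\sqrt k}\qquad\text{if }0<|t-t'|\le\sqrt k.\tag{6}$$

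For $\beta_t=t$ this is immediate. For $\beta_t=\beta^t$ it is Liouville's inequality $|\beta^j-1|\ge e^{-cj}$.

Put $\ell=(\ell_1,\ell_3)$ and $\Lambda=8ke^{c\sqrt k}$. Call $q$ *dense* at $r$ if $\mu_\ell(q,r/\Lambda)>\frac12\mu_\ell(q,\Lambda r)$. Consider a pair $p,q$ with first scale $r$. It satisfies $r\le|\ell(p-q)|\le2kr$.

*Neither point is dense at $r$.* Charge a point that is active for $\ell_2$ at $r_t$. By (4), a point fails to be dense at only $O(\sqrt k\log m)$ scales. It thus receives $O(\sqrt k\log^2m)$ charges of this kind.

*One point, say $q$, is dense at $r$.* Charge $p$. The ball of radius $r/8$ around $p$ lies within $\Lambda r$ of $q$ and is disjoint from the ball of radius $r/\Lambda$ around $q$. By density, it has fewer points than that ball. So $\mu_\ell(p,4kr)\ge2\mu_\ell(p,r/8)$. By (4), this leaves $O(\log k\log m)$ choices of $r$ for each $p$.

Fix $p$ and $r$, and take two dense partners $q,q'$ belonging to $t,t'$. Their balls of radius $r/\Lambda$ both lie within $\Lambda r$ of either center. If they were disjoint, each would contain more points than the other. So $|\ell(q-q')|\le2r/\Lambda$. The identity

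$$(\beta_t-\beta_{t'})\,\ell_1(q-p)=\ell_3(q-q')-\beta_{t'}\,\ell_1(q-q')$$

gives $|\beta_t-\beta_{t'}|\le2(k+1)/\Lambda<e^{-c\sqrt k}$. By (6), only $O(\sqrt k)$ values of $t$ occur for this $p$ and $r$.

Altogether, $k=O\big(\sqrt k\,(\log^2m+\log k\log m)\big)$. The $u_t$ are pairwise nonparallel, so $k\le m^2$. Hence $k=O(\log^4m)$. ∎

We now transfer this bound to the iteration space.

**Lemma 5.** *Let $G$ be virtually nilpotent. Fix $m\ge2$, let $N$ be large, and let $E\subseteq\mathcal X$ have $m$ points. If some direction is not tame, then $\sigma(E)\ge me^{-O(\sqrt{\log m})}$. If some direction is wild, then $\sigma(E)=\Omega(m/\log^4m)$.*

*Proof.* Put $\varepsilon=\sigma(E)/m$, so that $\varepsilon\ge1/m$. For the direction $v$ in question, take $h$ and $u_t$ from Lemma 1. Choose $g\in G$ with $\bar g=h$.

The set $g^tE$ lies on at most $\varepsilon m$ lines parallel to $u_t$. Writing $g^t$ as a word in $S$ gives $|E\setminus g^tE|=O(t\varepsilon m)$. So, for a constant $c\ge1$,

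$$|E/u_t|\le ck\varepsilon m\qquad(1\le t\le k).$$

Take $k=\lfloor(c\varepsilon)^{-1/2}\rfloor$ for the first claim and $k=\lfloor1/(2c\varepsilon)\rfloor$ for the second. In both cases $k\le m$. If $k<2$, then $\varepsilon=\Omega(1)$ and we are done.

To pass from $\mathbb F$ to $\mathbb Q$, introduce an unknown vector $x_p$ for each $p\in E$. Require $x_p-x_q$ to be a multiple of $u_t$ whenever $p$ and $q$ share such a line. This is a homogeneous integer linear system, and for fixed $m$ only finitely many such systems can arise. For large $N$, each has the same rank over $\mathbb F$ and over $\mathbb Q$. The same holds after adding any one condition $x_p=x_q$.

For distinct points with the same time, the solution $E$ shows that $x_p=x_q$ is not forced over $\mathbb F$. So it is not forced over $\mathbb Q$. Points with different times share no equations and can be translated apart. A generic rational solution therefore has $m$ distinct points and retains all the collinearities. Lemma 4 now bounds $k$, and hence $1/\varepsilon$. ∎

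## 5 Near-I/O-Optimal Schedules

### 5.1 From Templates to Schedules

For each component, fix a list of nonzero integer vectors that meets every broadcast kernel. For simple programs we use the directions.

A *$k$-template* consists of nonempty finite sets $T\subseteq G$ and $Z\subseteq\mathbb Q^n$ such that

$$|B_kT|=O(|T|),\qquad |Z/\bar\gamma^{-1}v|\le|Z|/k^2\tag{7}$$

for all $\gamma\in B_kT$ and all listed $v$. Its *size* is $|T||Z|$.

**Lemma 6.** *If every component has a $k$-template of size at most $V$, then for large $N$ the program has a schedule with $O(V)$ fast memory and $O(N^d/k)$ I/O.*

**Intuition.** *The set $T$ provides reuse along links, and $Z$ provides reuse of broadcast operands. We place cones around random copies of the template. Their sloping sides make every order of the cones legal.*

*Proof.* The *height* of $A_s[t,x]$ is $wt+s$. Every read lowers the height by at least 1 and at most $O(1)$. Cut the heights into *slabs* of $\kappa=\lfloor k/2\rfloor$ consecutive values, and process the slabs in order. Let $\mathrm{ht}(u)\in[0,\kappa)$ be the height of a vertex $u$ within its slab. Only $O(N^d/k)$ link instances cross between slabs.

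**Broadcast operands.** In each slab, first compute and store, one by one, all broadcast operands of the slab and their ancestors in the slab. These are $O_k(N^{n-1})$ vertices per slab, so their total cost is $O_k(N^n)$. After this step, the components are independent within the slab. We describe the schedule of one component.

**Tiles.** A *seed* is a uniformly random triple $(z,\lambda,j)$, where

- $z\in\mathcal X$ has time in $[-N,2N)$;
- $\lambda\in\mathbb F$;
- $j\in\{\kappa,\dots,2\kappa-1\}$.

Its *core* is $K=T(z+\lambda Z)$, where $Z$ is added to the spatial coordinates. In each slab, its *tile* consists of the vertices $u$ of the component with

$$\operatorname{dist}(\operatorname{pos}(u),K)+\mathrm{ht}(u)\le j.\tag{8}$$

Distance is measured in the graph on $\mathcal X$ from Section 4.2. Passing to a link operand raises the distance by at most 1 and lowers the height by at least 1. So a tile contains all link operands of its vertices that lie in the same slab. All its positions lie in $B_kT(z+\lambda Z)$, so it has $O(V)$ vertices.

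Put $\pi=|T||Z|/(3N^d)$ and draw $\lceil2\pi^{-1}\ln k\rceil$ independent seeds. In each slab, process their tiles in order. The vertices of a tile that are not yet computed form a *piece*. Load the outside operands of the piece, compute it in fast memory, and store its outputs and the values needed elsewhere. Finally, compute the uncovered vertices of the slab one by one, in order of height. This schedule is legal and uses $O(V)$ fast memory.

**Coverage.** Choose $R$ with $TT^{-1}\subseteq B_R$, and let $y$ be the $R$-free position of a vertex. We have $y\in K$ exactly when $z\in T^{-1}y-\lambda Z$. This set has $|T||Z|$ elements for all but $O_k(1)$ values of $\lambda$.

So the vertex lies in a random tile with probability at least $\pi/2$. It remains uncovered with probability at most $1/k$. The vertices at positions that are not $R$-free cost $O_k(N^n)$ in total.

**Cut links.** Take a link instance inside a slab, with $R$-free endpoints. By (7), its operand is within distance $k$ of the core with probability $O(\pi)$. The left side of (8) differs by $O(1)$ between the endpoints. So, given the core, only $O(1)$ values of $j$ separate them.

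A random tile therefore contains exactly one endpoint with probability $O(\pi/k)$. It contains at least one with probability at least $\pi/2$. Hence the first tile containing an endpoint separates the two with probability $O(1/k)$.

**Broadcast loads.** For $\gamma\in B_kT$, the set $\gamma(z+\lambda Z)$ meets at most $|Z|/k^2$ lines parallel to a listed vector. So the tiles of one seed, over all slabs, need $O(|T||Z|/k^2)$ broadcast operands. All seeds together need $O(N^dk^{-2}\log k)$.

The expected cost is $O(N^d/k)+O_k(N^n)$. Some choice of seeds does at least as well. ∎

### 5.2 Templates for Solvable Groups

We use two elementary constructions of $Z$.

**Boxes.** Let $Z=\{1,\dots,nHk^2\}^n$. Let $u$ be a nonzero integer vector with entries at most $H$ in absolute value. Every line parallel to $u$ that meets $Z$ contains a point $\zeta\in Z$ with $\zeta+u\notin Z$. Counting such points gives $|Z/u|\le|Z|/k^2$.

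**Products.** For finite sets $Z_i$ and generic rational $c_i$, the set $Z=\sum c_iZ_i$ has $|Z|=\prod|Z_i|$. For every $u$ it satisfies $|Z/u|\le\prod|Z_i/u|$.

**Lemma 7.** *If $G$ is virtually solvable, there is a $k$-template of size $e^{O(k)}$.*

*Proof.* By (F5), a subgroup $G_1$ of finite index is upper triangular over a number field. Let $B'_k$ be the balls of $G_1$ for the Schreier generators. Then $B_k$ lies in a bounded number of left translates of $B'_k$.

Choose a finite set $\Sigma$ of places that contains the archimedean ones, such that the entries of $G_1$ are integral at all other places. Then $G_1$ is a discrete subgroup of the product, over $\Sigma$, of the groups of invertible upper triangular matrices over the completions.

Write elements of this product as $XU$, with $X$ diagonal and $U$ unitriangular. The product of the Haar measures $dX$ and $dU$ is left invariant. For a large constant $c$, put $\Lambda=(d+1)e^{3ck}$. For $j=1,2$, let $\Omega_j$ be given at every place of $\Sigma$ by

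$$\big|\log|X_{ii}|\big|\le jck,\qquad |U_{il}|\le j\Lambda^{l-i}\quad(i<l).$$

Then $\operatorname{vol}\Omega_2=O(\operatorname{vol}\Omega_1)$.

We claim that $B'_k\Omega_1\subseteq\Omega_2$. Let $\gamma=X'U'\in B'_k$ and $XU\in\Omega_1$. For large $c$, we have $|\log|X'_{ii}||\le ck$ and $|U'_{il}|\le e^{ck}$. Also,

$$\gamma XU=(X'X)\,(X^{-1}U'X)\,U.$$

The middle factor is unitriangular with entries at most $e^{3ck}$. So entry $(i,l)$ of its product with $U$ is at most $\Lambda^{l-i}+(d+1)e^{3ck}\Lambda^{l-i-1}=2\Lambda^{l-i}$. This proves the claim.

Put $T_j(y)=\{\gamma\in G_1:\gamma y\in\Omega_j\}$. The integral of $|T_j(y)|$ over a fundamental domain of $G_1$ is $\operatorname{vol}\Omega_j$. So some $y$ has $T_1(y)\ne\emptyset$ and $|T_2(y)|=O(|T_1(y)|)$. After moving $y$ within its orbit, we may assume $y\in\Omega_1$. Take $T=T_1(y)$. Then $B'_kT\subseteq T_2(y)$, and so $|B_kT|=O(|T|)$.

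Since $T\subseteq\Omega_1\Omega_1^{-1}$, the elements of $T$ and their inverses have entries of size $e^{O(k)}$ at the places of $\Sigma$. These entries are integral elsewhere. In the original basis, the elements of $B_kT$ and their inverses therefore have rational entries with numerators and denominators $e^{O(k)}$.

It follows that $|T|\le e^{O(k)}$. It also follows that every $\bar\gamma^{-1}v$ in (7) is parallel to an integer vector with entries $e^{O(k)}$. A box $Z$ completes the template. ∎

### 5.3 Templates for Nilpotent Groups

**Lemma 8.** *In a simple program, a component of class IV has a $k$-template of size $k^{O(1)}$. A component of class III has one of size $e^{O(\log^2k)}$.*

*Proof.* Take $T=B_k$. By (F3), it has size $k^{O(1)}$ and satisfies the first condition of (7). For $\gamma\in B_{2k}$ write $\bar\gamma^{-1}=ah$. Here $a$ belongs to a fixed finite set of coset representatives, and $h\in\Gamma$ has word length $O(k)$. By the product construction, it suffices to treat each $a$ and each direction $v$ separately. After applying $a^{-1}$, we need a set $Z$ that works for all these vectors $hv$.

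**Tame directions.** By Lemma 1, $hv$ is parallel to $\nu(h)v$. By (F5), the group $\nu(\Gamma)$ is unitriangular in a rational basis of $U_v$. Rescaling the basis makes its generators integral. A product of $O(k)$ of these matrices and their inverses has entries $k^{O(1)}$. So a box of size $k^{O(1)}$ works.

**Planar directions.** Take $v_1,v_2,\theta$ from Lemma 1. The group $\theta(\Gamma)$ is finitely generated and abelian. Let $\Theta$ be the product of its torsion subgroup and a box of side $ck$ in its free part. For a large constant $c$, we have $|\Theta|=k^{O(1)}$ and $|\Theta\cap\theta(h)^{-1}\Theta|\ge|\Theta|/2$ for all our $h$. Put

$$Y=\{\xi v_1:\xi\in\Theta\}\cup\{-\xi v_2:\xi\in\Theta\}.$$

The points $\xi v_1$ and $-\xi\theta(h)v_2$ differ by a multiple of $hv$. This gives at least $|\Theta|/2$ disjoint pairs in $Y$, so $|Y/hv|\le\frac34|Y|$.

To make $Y$ rational, apply to all coordinates a $\mathbb Q$-linear map from their span to $\mathbb Q$, chosen to keep the points distinct. Since $hv$ is rational, the pairs stay parallel to it. The product of $O(\log k)$ copies of $Y$ then has $|Z/hv|\le|Z|/k^2$, and its size is $e^{O(\log^2k)}$. ∎

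## 6 I/O Complexity of Periodic Affine Programs

### 6.1 Proofs of the Theorems

*Proof of Theorem 1.* Lemmas 2 and 3 give the upper bounds on $\rho$ in all three parts.

For part 1, computing the vertices one by one gives $\rho=\Omega(1)$. For part 2, apply Lemmas 6 and 7 with $k$ a small multiple of $\log M$.

For part 3, use the template $T=B_k$, $Z=\{0\}$. Execute each piece in order of height. Load outside operands when they are needed, and keep only the last $O(1)$ heights in fast memory. The I/O bound of Lemma 6 is unchanged.

A directed cycle has positive total delay, so some $g\in S$ has $\tau(g)\ne0$. Multiplying a level set of $\tau$ in $B_{2k}$ by $g,g^2,\dots,g^k$ gives disjoint subsets of $B_{3k}$. Each level set thus has $O(k^{D-1})$ elements, and so does each height of a piece. We may therefore take $k=\Theta(M^{1/(D-1)})$. ∎

*Proof of Theorem 2.* Theorem 1 settles class I. It also gives $\rho=\Omega(\log M)$ in class II, and $\rho=O(\log M)$ if some group is not virtually nilpotent.

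Now let all groups be virtually nilpotent. If some direction is wild, Lemma 5 allows $m=O(M\log^4M)$ in Lemma 2. If some direction is planar, it allows $m=Me^{O(\sqrt{\log M})}$. These are the remaining upper bounds on $\rho$.

If all components have class III or IV, Lemmas 6 and 8 allow $k=e^{\Omega(\sqrt{\log M})}$. If all have class IV, they allow $k=M^{\Omega(1)}$.

The conditions on $G$ are decidable by (F6). Generators of $\Gamma$ are obtained by Schreier's lemma from the finite image modulo $p_0$. The space $U_v$ is found by linear algebra. For virtually nilpotent $G$, the eigenvalues on $U_v$ are values of characters. So $v$ is tame exactly when each generator of $\Gamma$ has only one eigenvalue on $U_v$. The examples of Section 3.3 realize all four classes. ∎

### 6.2 The Width of Class II

The bounds for class II cannot be replaced by $\Theta(\log M)$. Consider the third example of Section 3.3. Here $G=\mathbb Z$ and $v=(1,1,1)$. With $T=B_k$, the vectors in (7) are $(1,2^t,4^t)$ for $|t|\le2k$.

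For $t\ge0$, obtain $s(t)$ by replacing the ternary digits $0,1,2$ of $t$ with $0,0,-2$. Put $s(-t)=-s(t)$. For $t\ge0$, the numbers $s(t)$, $s(t)+t$ and $s(t)+2t$ have base-3 expansions with digits in $\{0,-2\}$, $\{0,1\}$ and $\{0,2\}$, respectively. So each takes $O(k^{\log_32})$ values for $|t|\le2k$.

Put $u_t=2^{s(t)}(1,2^t,4^t)$, and let $Z_j$ be the set of sums of at most $j$ of these vectors. Counting each coordinate separately gives

$$|Z_j|\le(j+1)^{O(k^{\log_32})}.$$

For large $k$, some $j\le k^4$ must therefore have $|Z_{j+1}|\le(1+k^{-2})|Z_j|$. As for boxes, this implies $|Z_j/u_t|\le|Z_j|/k^2$ for every $t$. We obtain a template of size $e^{O(k^{\log_32}\log k)}$. Since $\log_23>1.58$, Lemma 6 gives $\rho(M)=\Omega(\log^{1.58}M)$.

## 7 Parallel I/O Bounds and Recomputation

### 7.1 Parallel Machines

We use the parallel machine of [16]. It has $P$ processors with $M$ words each and no slow memory. Every vertex is computed once, and the schedule chooses where the inputs start. Let $W$ be the minimum total number of words sent.

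**Corollary 1.** *There is a function $c(M)$ such that, if $c(M)N^n\le P=o(N^d)$, Theorems 1 and 2 hold with $W$ in place of $Q$.*

*Proof.* Apply the proof of Lemma 2 to each processor, counting sends and receives as transfers. A value computed in a segment and used outside it is either sent during the segment or held at its end. The incomplete segments contain at most $Pwm=o(N^d)$ vertices of the component. So the I/O lower bounds lose only a factor of 2.

Our schedules keep $O_M(N^n)$ values alive at any time. Use half of every local memory to simulate slow memory, and the other half to execute pieces. Any processor may execute any piece, and each load or store becomes at most one message of one word. ∎

### 7.2 Recomputation

**Corollary 2.** *Suppose that vertices may be computed more than once. For a strongly connected component, the three cases of Lemma 3 still give $\rho=O(1)$, $\rho=O(\log M)$ and $\rho=O(M^{1/(D-1)})$, respectively.*

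*Proof.* Take a segment with at most $M$ transfers. At most $2M$ values are present at its start or loaded during it. Start from the vertices of the component that it computes at one height, and follow a directed cycle of links repeatedly. The resulting chains are disjoint, and each must meet one of those $2M$ values. So the segment computes at most $2M$ distinct vertices of the component per height.

Restrict the segment to any interval of heights, and define $E_s$ and $E$ as in Lemma 2. Then $|g_eE_s\setminus E_{s'}|=O(M)$ for each link. By strong connectivity, the sizes $|E_s|$ differ by $O(M)$. Hence the symmetric differences are also $O(M)$. So $\partial E\le cM$, with $c$ independent of the interval. Let $m$ be the size bound that Lemma 3 gives for boundary $cM$.

Take a computed $R$-free position $z$, and restrict to the heights within $c'm$ of it. The restricted set has $O(Mm)$ points. If $R$ is large in terms of $M$, Lemma 3 applies to the connected part of $z$, which therefore has at most $m$ points. For a large constant $c'$, this part stays away from the ends of the interval. It is thus a connected part of the unrestricted set as well.

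Lemma 3 now applies to the union of all parts that contain an $R$-free point, and bounds its size by $m$. Each segment therefore computes at most $wm$ vertices of the component at $R$-free positions. This gives $\rho=O(m/M)$. ∎

## 8 Related Work

**Bounds for loop programs.** The segment argument is due to Hong and Kung [14]. Christ et al. [8] bound reuse in affine loop nests by Brascamp–Lieb inequalities, and Demmel and Rusciano [11] construct matching tiles when iterations can be reordered. Elango et al. [13] and Olivry et al. [20] derive lower bounds for programs with dependencies. The projection method of [20] uses dependence cycles that are translations, together with broadcast paths. The methods of [16, 17] treat disjoint accesses and constant offsets. The access group retains the cycles that are not translations. Several of these works cover general loop bounds or give leading constants, which we do not.

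**Graph methods.** Ballard et al. [2] derive communication bounds from edge expansion. Annexstein, Baumslag and Rosenberg [1] describe processor networks by group actions. Leiserson, Rao and Toledo [18] schedule relaxation algorithms using neighborhood covers. The random order and random radius in Lemma 6 adapt the partition of Calinescu, Karloff and Rabani [7]. The sets $T\subseteq B_kT$ are Følner pairs. Their use for solvable groups goes back to Pittet and Saloff-Coste [21] and Tessera [22]. Lemma 7 is a direct construction in that spirit, with the bound on matrix entries that broadcasts require.

**Additive combinatorics.** The function $e^{\Theta(\sqrt{\log m})}$ also governs sums of transcendental dilates [9]. Polylogarithmic factors like that in Lemma 4 appear in semilinear incidence bounds [3]. We use neither result in our proofs. The digit construction of Section 6.2 is a standard device from the arithmetic Kakeya problem [15].

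## 9 Conclusions

A periodic affine program has unbounded intensity exactly when all its access groups are virtually solvable. For simple programs, the intensity lies in one of four decidable classes. These include the rate $e^{\Theta(\sqrt{\log M})}$, which already occurs for the three-loop program (1). Rates such as $\log\log M$, $\log^5M$ and $e^{(\log M)^{2/3}}$ are impossible for simple programs.

We do not determine the exponent in class IV when broadcasts are present, or the power of the logarithm for wild directions. For programs that are not simple and have only virtually nilpotent groups, we prove $\rho=\Omega(\log M)$ but give no classification. Triangular loop bounds, conditionals, and the parallel critical path are outside our model.
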